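# Pure Equilibria of Non-Atomic Routing Games with Rotating Private Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian routing game of Ambrogio, Cianfanelli, Como, and Frasca, a coordinated fleet shares a network with a continuum of selfish users, whose private messages are assigned by a random rotation of the circle. Its equilibria specify fractions of users. We ask whether they can be played with every user choosing one path for each message. For strictly increasing convex delays, the answer depends on the dimension $r$ of the rational span of the message probabilities modulo $\mathbb Q$. If $r=0$, a pure equilibrium always exists. If $r\ge1$ and distinct messages induce distinct posteriors, some affine delays on two parallel links admit none. For $r=1$ we give an exact criterion, which is decidable for polynomial delays and algebraic data. For $r=2$, existence is undecidable, even on two parallel links with affine delays and unique equilibrium flows. The obstruction is due to the rotation: a different assignment with the same message probabilities removes it.

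## I. Introduction

A Wardrop equilibrium describes traffic by the fraction of users on each path. Under complete information this loses nothing, since the population can be cut into pieces of the required sizes and each piece sent along one path. More generally, non-atomic games with finitely many actions and payoffs depending on the aggregate action have pure equilibria [2], and so do finite congestion games [3]. Work on routing with private information is likewise usually written in terms of fractions [4], [5].

Ambrogio, Cianfanelli, Como, and Frasca [1] go further and say which user receives which message. They place the users on a circle, divide a second circle into one interval per message, and rotate the two against each other by a uniform angle. One may picture a broadcast that cycles through the messages with a random phase, each user reading it at her own time. Constructions of this type go back to Feldman and Gilles [6], and they deliver exact fractions without a continuum of independent draws. The equilibrium of [1], however, again divides the recipients of each message fractionally among paths. Can the users achieve this division without randomizing? The difficulty is that a user's plan must be fixed in advance, while the set of users who share her message moves.

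We show that this is an arithmetic question. Let $r$ be the dimension of the rational span of the message probabilities modulo $\mathbb Q$, and assume strictly increasing convex delays.

- If $r=0$, pure equilibria always exist. When distinct messages induce distinct posteriors, this is the only case in which they exist for all networks and delays (Theorem 1).
- With two messages and $r\ge1$, they exist only in a degenerate case, which we identify. The same holds for almost every policy with few messages relative to the number of states (Theorem 2).
- If $r=1$, existence is equivalent to a condition on circulations in a finite graph. It is decidable for polynomial delays and algebraic data (Theorem 3).
- If $r=2$, existence is undecidable on two parallel links with affine delays, the numbers of states and messages being part of the input (Theorem 4).

Theorem 5 shows that pure profiles with $n$ intervals approximate the equilibrium flow within $O(n^{-1-1/r})$ for infinitely many $n$. The exponent is optimal for two messages with badly approximable probabilities, outside the degenerate case.

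Pure equilibria are known to fail in non-atomic games with uncountably many actions [7], and in finite-player games with a continuum of correlated types [8]. Ergodicity can even exclude measurable mixed equilibria in Bayesian games with a continuum of states [9], [10]. On the positive side, finite Bayesian potential games with absolutely continuous information have pure equilibria [11]. Here there are finitely many states, messages, and paths, all selfish users have the same costs, and a mixed equilibrium exists. We know of no earlier arithmetic classification or undecidability result for pure equilibria of such games. The closest mathematical work is on measurable tilings and local labeling problems [12]–[14]. In particular, [12] proves that measurable tilings of the circle by one tile are rational. Our equations involve several unknown sets and can have irrational solutions.

Section II presents the model, Section III contains the results, and Section IV concludes.

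## II. Model

### A. Transportation network

We follow [1]. A finite directed multigraph has link set $\mathcal E$, origin $o$, and destination $d$. Let $\mathcal P\neq\emptyset$ be the set of simple $o$–$d$ paths, $A$ the link-path incidence matrix, and $\Delta_{\mathcal P}$ the probability simplex. The fleet and the selfish population each have unit mass, and their link flows lie in $\mathcal F=A\Delta_{\mathcal P}$. Flows with cycles are omitted, since the coordinator never uses them.

The state $W$ takes values in a finite set $\mathcal W$. Throughout, each delay $\tau_e(w,\cdot):\mathbb R_+\to\mathbb R_+$ is $C^2$, convex, and strictly increasing. We write $\tau$ for the vector of delays and a prime for transposition.

### B. Information

The coordinator observes a message $M$ from a finite set. Let $Q=(W,M)$, with support $\mathcal Q$. The selfish users' messages lie in $\{1,\dots,K\}$, and a *policy* specifies their probabilities $\bar\pi_k(q)$ given $Q=q$. Every state and every message has positive total probability. Put
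$$h_0(q)=0,\qquad h_k(q)=\bar\pi_1(q)+\dots+\bar\pi_k(q).$$

Users are labeled by $s\in\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure. An unobserved variable $\bar V$ is uniform on $\mathbb T$ and independent of $Q$. As in [1, Eq. (3)], up to endpoints, user $s$ receives
$$\bar M_s=k\iff s+\bar V\in(h_{k-1}(Q),h_k(Q)]\pmod 1.\tag{1}$$
Given $Q$, each user receives $k$ with probability $\bar\pi_k(Q)$, and exactly that fraction of users receives it. The *rank* of the policy is
$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\big(\{1\}\cup\{\bar\pi_k(q)\}_{k,q}\big)-1.$$

We repeatedly use the ergodicity of irrational rotations: a measurable function on $\mathbb T$ that is invariant under one is constant almost everywhere (a.e.).

### C. Bayesian and user-level equilibria

The coordinator chooses a map $x$ from messages to $\mathcal F$, and we set $X=x(M)$. Against a random selfish flow $Z$, the fleet's cost is
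$$\Phi(x,Z)=\mathbf E[X'\tau(W,X+Z)].$$
A *strategy* $y\in\mathcal Y=(\Delta_{\mathcal P})^K$ gives a distribution $y_k$ over paths for each message. If all users adopt it, the selfish flow is $Z^y=\sum_k\bar\pi_k(Q)Ay_k$.

**Definition 1** ([1]). A pair $(x,y)$ is a *Bayesian equilibrium* if $x$ minimizes $\Phi(\cdot,Z^y)$ and $y$ minimizes $\tilde y\mapsto\mathbf E[(Z^{\tilde y})'\tau(W,X+Z^y)]$ over $\mathcal Y$.

The second condition says that only paths of least conditional expected delay are used after each message. The definition depends on $y$ only through $Z^y$. We use two results of [1]: a Bayesian equilibrium exists (Proposition 2 there), and $(x,Z^y)$ is unique for affine delays with positive slopes (a case of Theorem 1 there).

We now let behavior depend on the label. A *profile* is a measurable map $\eta:\mathbb T\to\mathcal Y$, with mean $\bar\eta=\int\eta$. Its flow is $Z^\eta=Z^\eta(Q,\bar V)$, where
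$$Z^\eta(q,v)=\sum_{k=1}^K\int_{h_{k-1}(q)-v}^{h_k(q)-v}A\eta_k(s)\,ds.\tag{2}$$
A *plan* is a vertex of $\mathcal Y$, that is, one path for each message. A profile is *pure* if its values are plans.

**Definition 2.** A pair $(x,\eta)$ is a *user-level equilibrium* if $x$ minimizes $\Phi(\cdot,Z^\eta)$ and, for a.e. $s$, the strategy $\eta(s)$ minimizes
$$c_s(y)=\mathbf E\big[(Ay_{\bar M_s})'\tau(W,X+Z^\eta)\big]$$
over $\mathcal Y$. It is a *pure equilibrium* if $\eta$ is also pure.

**Example 1.** Take two parallel links with $\tau_1=4f+w$ and $\tau_2=8f$, states $w\in\{0,1\}$, an uninformed coordinator, and $K=2$. Let $\bar\pi_1(0)=\theta\in(0,8/15)$ and $\bar\pi_1(1)=2/3$. For $\theta=1/2$ this is Example 1 of [1].

Put $\zeta=1/(8-12\theta)\in(1/8,5/8)$. Let the fleet send $2/3$ on link 1, and let the selfish shares on that link be $7/12-\zeta/3$ after message 1 and $7/12+2\zeta/3$ after message 2. In both states the two delays are equal, and so are the fleet's marginal costs. This is therefore a Bayesian equilibrium. It is the only one, since the flows are unique and $\theta\ne2/3$. By Theorems 1 and 2 below, *a pure equilibrium exists if and only if $\theta$ is rational.*

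## III. Main results

### A. Auxiliary balance equations

Call a profile *balanced* if $Z^\eta(q,v)$ does not depend on $v$, for every $q$. The function (2) is Lipschitz in $v$. Differentiating it shows that $\eta$ is balanced if and only if
$$\sum_{k=1}^K A\big[\eta_k(u+h_k(q))-\eta_k(u+h_{k-1}(q))\big]=0\tag{3}$$
for all $q$ and a.e. $u$.

**Proposition 1.** *The pair $(x,\eta)$ is a user-level equilibrium if and only if $\eta$ is balanced and $(x,\bar\eta)$ is a Bayesian equilibrium.*

*Proof.* Averaging (2) over $v$ gives $\mathbf E[Z^\eta\mid Q]=Z^{\bar\eta}$. Set $T=\tau(W,X+Z^\eta)$ and $\bar T=\tau(W,X+Z^{\bar\eta})$.

At a user-level equilibrium, integrating $c_s(\eta(s))\le c_s(\bar\eta)$ over $s$ gives $\mathbf E[T'(Z^\eta-Z^{\bar\eta})]\le0$. Since $\bar T$ is a function of $Q$, we also have $\mathbf E[\bar T'(Z^\eta-Z^{\bar\eta})]=0$. Hence
$$\mathbf E\big[(T-\bar T)'(Z^\eta-Z^{\bar\eta})\big]\le0.$$
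The delays are strictly increasing, so $Z^\eta=Z^{\bar\eta}$ almost surely. By continuity in $v$, the profile is balanced.

For any balanced profile, the coordinator's conditions in the two definitions coincide. Moreover, $c_s(y)=\mathbf E[(Z^y)'\bar T]$ is the same linear function for all $s$. It is minimized by $\eta(s)$ for a.e. $s$ if and only if it is minimized by $\bar\eta$. ∎

Thus label-dependent behavior creates no equilibrium flows beyond those of [1]. A related principle for correlated equilibria of convex potential games appears in [5, Proposition 4]. It remains to solve (3) with plans as values and with an equilibrium strategy as mean.

### B. Existence of pure equilibria

Given $y\in\mathcal Y$ and an integer $N\ge1$, split $[0,1/N)$ in the proportions $y_k$, separately for each $k$, and extend periodically. This gives a pure profile $\eta^{y,N}$ with period $1/N$ and mean $y$, constant on each of at most $K|\mathcal P|N$ intervals.

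**Theorem 1.**

*(i) If $r=0$, every Bayesian equilibrium $(x,y)$ is realized by a pure equilibrium $(x,\eta)$ with $\bar\eta=y$.*

*(ii) Suppose that $r\ge1$ and that the posteriors $\rho_k=\mathbb P(W=\cdot\mid\bar M_0=k)$ are pairwise distinct. Then there are affine delays on two parallel links for which no pure equilibrium exists.*

*Proof.* (i) Let $N$ be a common denominator of the $h_k(q)$. Then $\eta^{y,N}$ satisfies (3), and Proposition 1 applies.

(ii) Choose $k$ and $q_0$ with $\bar\pi_k(q_0)$ irrational. No $\rho_l$ with $l\ne k$ is a multiple of $\rho_k$. Hence there is $\xi\in\mathbb R^{\mathcal W}$ with $\rho_k'\xi=0$ and $|\rho_l'\xi|>4$ for all $l\ne k$. For $t\in[-2,2]$ and $b=2+\max_w|\xi_w|$, take
$$\tau_1(w,f)=f+b+\xi_w+t,\qquad \tau_2(w,f)=f+b.$$
The difference between the two delays is $2(X_1+Z_1)-2+t+\xi_W$. Since $|2(X_1+Z_1)-2+t|\le4$, the recipients of each $l\ne k$ strictly prefer a link determined by the sign of $\rho_l'\xi$.

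Let $y^*$ choose these links and split equally after message $k$. The coordinator's best response to $Z^{y^*}$ minimizes a strictly convex quadratic, so it is unique and continuous in $t$. The expected delay difference given $k$ is then continuous in $t$, nonpositive at $t=-2$, and nonnegative at $t=2$. Fix $t$ at which it vanishes. Then $y^*$ is an equilibrium strategy. It is the only one, because the choices after $l\ne k$ are forced and the equilibrium flow is unique.

A pure equilibrium would thus have $\eta_l$ constant a.e. for all $l\ne k$. Equation (3) at $q_0$ then makes $\eta_k$ invariant under rotation by $\bar\pi_k(q_0)$, hence constant a.e. This is incompatible with purity and $\bar\eta_k=(1/2,1/2)$. ∎

The failure is not confined to specially chosen delays. Call a policy *nonresonant* if, for every integer $j\ne0$, the matrix
$$R_j=\big(e^{2\pi\mathrm i jh_k(q)}-1\big)_{q\in\mathcal Q,\;1\le k<K}$$
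has rank $K-1$.

**Theorem 2.** *Under a nonresonant policy, a pure equilibrium exists if and only if some Bayesian equilibrium $(x,y)$ satisfies*
$$A(y_k-y_l)\in\mathbb Z^{\mathcal E}\qquad\text{for all }k,l.\tag{4}$$
*For $K=2$, a policy is nonresonant if and only if $r\ge1$. For $2\le K\le|\mathcal Q|+1$, Lebesgue-almost every policy is nonresonant.*

Condition (4) says that, on each link, the share of users either is the same for all messages or always belongs to $\{0,1\}$.

*Proof.* Put $g_k=A(\eta_k-\eta_{k+1})$ for $k<K$. Since $h_0=0$ and $h_K=1$, equation (3) reads
$$\sum_{k<K}\big[g_k(u+h_k(q))-g_k(u)\big]=0.$$
Taking the $j$-th Fourier coefficient gives $\sum_k(R_j)_{qk}\hat g_k(j)=0$. Under nonresonance, a profile is therefore balanced if and only if every $g_k$ is constant a.e. For a pure profile these constants are integer vectors, which proves necessity.

Conversely, assume (4) and put $n_k=A(y_k-y_1)$. Let $\eta_1$ take as values the paths in the support of $y_1$, with mean $y_1$. Consider $a=A\eta_1(s)+n_k$. If $(n_k)_e=0$, then $a_e=(A\eta_1(s))_e$. Otherwise $(Ay_1)_e\in\{0,1\}$, and $a_e=(Ay_k)_e\in\{0,1\}$. Thus $a$ is a 0–1 unit flow from $o$ to $d$, supported within the support of $Ay_k$.

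That support is acyclic. Indeed, given message $k$, each of its links has positive expected delay and lies on a path of least expected delay, so the distance from $o$ strictly increases along it. Hence $a$ is the incidence vector of a path, which we call $\eta_k(s)$. The resulting pure profile has constant $g_k$ and $Z^{\bar\eta}=Z^y$. Proposition 1 applies.

For $K=2$, some $R_j$ vanishes exactly when all $h_1(q)$ are rational. For $K\le|\mathcal Q|+1$, a fixed minor of $R_j$ of order $K-1$ is an analytic function of the variables $h_k(q)$, regarded as arbitrary reals. It is nonzero when its diagonal variables equal $1/(2j)$ and the others vanish. Its zero set is therefore null, and so is the union of these sets over $j$. ∎

### C. Rank one

When $r=1$, there are an irrational $\alpha$ and integers $N,D\ge1$ such that
$$h_k(q)=n_k(q)\alpha+j_k(q)/N,\qquad n_k(q),j_k(q)\in\mathbb Z,\quad|n_k(q)|\le D.$$
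A *window* is an array $a(n,j)$ of plans, indexed by $|n|\le D$ and $j\in\mathbb Z/N\mathbb Z$, such that
$$\sum_kA\big[a_k(n_k(q),j+j_k(q))-a_k(n_{k-1}(q),j+j_{k-1}(q))\big]=0$$
for all $q$ and $j$.

Form a finite directed graph on the windows, with a *transition* $a\to b$ whenever $b(n,j)=a(n+1,j)$ for $-D\le n<D$ and all $j$. The map $(\sigma a)(n,j)=a(n,j+1)$ is an automorphism of this graph.

A *circulation* is a probability distribution $\mu$ on transitions whose two marginals agree. Its *mean* is $\sum_{a,b}\mu(a,b)\,a(0,0)\in\mathcal Y$. It is *admissible* if it is $\sigma$-invariant and its support is a strongly connected aperiodic graph.

**Theorem 3.** *Let $r=1$. A Bayesian equilibrium $(x,y)$ is realized by a pure equilibrium with mean $y$ if and only if $y$ is the mean of an admissible circulation. In that case the profile can be chosen constant on each of finitely many intervals. For polynomial delays and real algebraic data, existence of a pure equilibrium is decidable.*

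*Proof. Necessity.* Let $\eta$ be pure and balanced, and define
$$G(u)(n,j)=\eta(u+n\alpha+j/N).\tag{5}$$
By (3), $G(u)$ is a window for a.e. $u$. The law $\mu$ of $(G(u),G(u+\alpha))$ is a circulation with mean $\bar\eta$. It is $\sigma$-invariant because $G(u+1/N)=\sigma G(u)$.

Every transition in the support of a circulation lies on a cycle of that support. The strongly connected component containing $G(u)$ is thus invariant under rotation by $\alpha$, hence constant a.e. So the support is strongly connected. If its period were $p>1$, the cyclic class of $G(u)$ would be invariant under rotation by $p\alpha$, hence constant a.e. But rotation by $\alpha$ changes this class, a contradiction.

*Sufficiency.* Let $\mu$ be admissible with support $\mathcal H$. Let $\mathcal C$ be the polytope of $\sigma$-invariant circulations carried by $\mathcal H$, with vertices $\mu^1,\dots,\mu^m$. The point $\mu$ lies in the relative interior of $\mathcal C$. Hence there is $\varepsilon>0$ such that $\mu$ is in the convex hull of any points $\tilde\mu^i\in\mathcal C$ with $\|\tilde\mu^i-\mu^i\|_1<\varepsilon$.

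There is a constant $C$ with the following property. For every $i$ and every sufficiently large $\ell$, any two nodes of $\mathcal H$ are joined by a walk of length $\ell$ whose transition counts are within $C$ of $\ell\mu^i$ in the $1$-norm. To see this, decompose $\mu^i$ into cycles and traverse each the required number of times, up to a bounded deficit. Then join the pieces by walks of bounded length. The total length can be made exactly $\ell$ because any two nodes are joined by walks of all large lengths. Choose $L>C/\varepsilon$ such that the property holds for $\ell\ge L$.

Take $\delta\in(0,1/N)$ so small that rotation by $\alpha$ needs at least $L$ steps to return to $B=[0,\delta)+\frac1N\mathbb Z$. Return times are bounded, since the multiples of $\alpha$ are dense. Thus $[0,\delta)$ splits into finitely many *base intervals*. On each, the return time $\ell(u)$ is constant, and so is the index $j^*(u)$ defined by
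$$u+\ell(u)\alpha\in[0,\delta)+j^*(u)/N.$$
Looking back to the last visit to $B$, we see that each point of $\mathbb T$ has a unique representation $u+n\alpha+j/N$ with $u\in[0,\delta)$, $0\le n<\ell(u)$, and $j\in\mathbb Z/N\mathbb Z$.

Fix a node $a^*$ of $\mathcal H$ and an index $i$. For each base interval choose a walk $a_0,\dots,a_\ell$ as above, from $a^*$ to $\sigma^{j^*}a^*$, and set
$$G(u+n\alpha+j/N)=\sigma^ja_n,\qquad 0\le n<\ell.$$
By the choice of endpoints, the formula also holds for $n=\ell$. Consequently, for all $u\in\mathbb T$,
$$G(u)\to G(u+\alpha)\text{ is a transition of }\mathcal H,\qquad G(u+1/N)=\sigma G(u).\tag{6}$$
The law $\tilde\mu^i$ of $(G(u),G(u+\alpha))$ belongs to $\mathcal C$. Since $\mu^i$ is $\sigma$-invariant and $N\delta L\le1$, we get $\|\tilde\mu^i-\mu^i\|_1\le CN\delta<\varepsilon$.

We may therefore write $\mu=\sum_i\lambda_i\tilde\mu^i$ as a convex combination. Split every base interval in the proportions $\lambda_i$, and use the $i$-th walk on the $i$-th part. The new map $G$ is a step function, satisfies (6), and has transition law exactly $\mu$. Put $\eta(u)=G(u)(0,0)$. Then (6) implies (5), so $\eta$ satisfies (3) and has mean $y$. Proposition 1 applies.

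*Decidability.* The numbers $\alpha,N,n_k(q),j_k(q)$ can be computed by linear algebra in the number field of the data. Enumerate the strongly connected aperiodic subgraphs. For each, consider the statement that some $\sigma$-invariant circulation with exactly this support has an equilibrium strategy as its mean. This is a first-order sentence over the reals with algebraic coefficients, so it is decidable by Tarski's theorem [15]. ∎

**Remark 1.** Filling towers with prescribed walks is a classical method for coding a process to a given marginal [16]. Aperiodicity also governs measurable local problems on $\mathbb Z$ [13]. The proof above adapts these ideas to enforce the rational symmetry and the exact mean together.

### D. Rank two

A *Wang tile* is a unit square with colored sides. In a valid tiling of $\mathbb Z^2$, adjacent sides have equal colors. Kari [17] proved the following problem undecidable. Given a finite tile set $\mathcal T$ containing a *blank* tile, whose four sides share one color, is there a valid tiling with a finite, nonzero number of non-blank tiles? We call such a tiling *finite*.

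We also use the Rokhlin lemma for $\mathbb Z^2$ [18]. For a free measure-preserving action on a standard atomless probability space, any $n$, and any $\varepsilon>0$, there is a measurable set whose translates by an $n\times n$ square are disjoint and cover measure greater than $1-\varepsilon$.

Given $\mathcal T$, let each cell of $\mathbb Z^2$ be either *empty* or *occupied* by a tile and a bit. Impose four rules, all checkable on $2\times2$ blocks.

- (R1) Filling the empty cells with blanks gives a valid tiling.
- (R2) No $2\times2$ block has exactly three occupied cells.
- (R3) An occupied cell has bit 1 if and only if its tile is non-blank, or its west or south neighbor is occupied with bit 1.
- (R4) An occupied cell whose east and north neighbors are both empty has bit 1.

**Lemma 1.** *Let $1,\alpha,\beta$ be rationally independent. Then $\mathcal T$ has a finite tiling if and only if there is a measurable map $\phi$ from $\mathbb T$ to cell contents, empty on a set of measure $1/2$, such that $(i,j)\mapsto\phi(u+i\alpha+j\beta)$ obeys (R1)–(R4) for a.e. $u$.*

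*Proof.* Suppose that $\phi$ exists. By ergodicity, for a.e. $u$ every half-row and half-column contains an empty cell. Choose such a $u$ for which the rules hold and the origin is occupied.

By (R2), two vertically adjacent occupied cells have maximal horizontal occupied runs with the same endpoints. The same holds with the directions exchanged. The origin thus lies in a finite occupied rectangle whose side neighbors are all empty. Its northeast corner has bit 1 by (R4). Following (R3) to the west and south, we reach a non-blank tile in the rectangle. By (R1), surrounding the rectangle with blanks gives a finite tiling.

Conversely, enclose the non-blank tiles of a finite tiling in an $n\times n$ square with $n\ge10$, and assign bits by (R3). The action generated by $\alpha$ and $\beta$ is free. So there is a set $B$ whose translates by an $(n+2)\times(n+2)$ square are disjoint and cover measure greater than $3/4$. Since $n^2/(n+2)^2>2/3$, we can shrink $B$ to have measure $1/(2n^2)$. Write the pattern on the central $n^2$ translates and leave everything else empty. Along each orbit the copies of the pattern have disjoint empty margins, so all four rules hold. ∎

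**Theorem 4.** *Existence of a pure equilibrium is undecidable for games of rank two. This holds for two parallel links, affine delays of slope one, an uninformed coordinator, and data in $\mathbb Q+\mathbb Q\sqrt2+\mathbb Q\sqrt3$. The numbers of states and messages are part of the input.*

*Proof.* We turn the condition of Lemma 1 into equations, and the equations into a game.

*Step 1: equations.* Let $\Lambda$ be the set of allowed $2\times2$ blocks. Introduce unknown measurable functions $\mathbb T\to\{0,1\}$: one $f_t$ for each $t\in\Lambda$, one $f_c$ for each possible column or row $c$ of a block (columns and rows being distinct objects), and one more, $f_*$. Require, a.e.,
$$\sum_tf_t(u)=1,\qquad f_*(u)+\sum_{t:\ \text{southwest cell occupied}}f_t(u)=1,$$
and, for each column $c$,
$$f_c(u)+\sum_{t:\ \text{right column }c}f_t(u)=1,\qquad f_c(u)+\sum_{t:\ \text{left column }c}f_t(u+\alpha)=1.$$
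Require the analogous pair for each row, with top, bottom, and $\beta$ in place of right, left, and $\alpha$. Finally, require $\int f_*=1/2$.

The equations select one block at each $u$ and make it overlap consistently with the blocks at $u+\alpha$ and $u+\beta$. Reading off southwest cells identifies their solutions with the maps $\phi$ of Lemma 1.

Number the unknowns $f_1,\dots,f_n$, with $f_n=f_*$. Each pointwise equation has the form
$$\sum_{i\in S}f_i(u+\theta_i)=1,\qquad S\subseteq\{1,\dots,n\},\quad\theta_i\in\{0,\alpha,\beta\}.\tag{7}$$
Fix $\alpha=\sqrt2/(4n)$ and $\beta=\sqrt3/(4n)$, so that $\alpha+\beta<1/n$.

The all-empty configuration obeys (R1)–(R4). So does the configuration in which every cell holds a blank with bit 0. Averaging the corresponding constant solutions of (7) gives constants $\bar f_i\in[0,1]$ that satisfy all equations (7), with $\bar f_n=1/2$.

*Step 2: the game.* Take $K=2n+1$ and a uniform prior on the following states. Each state $w$ has a target $z(w)$.

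- For each odd message there is a state in which every user receives it. The target is $0$.
- There is a state in which every user receives $2n$. The target is $1/2$.
- For each equation (7) there is a state with target $\alpha$. For $i\in S$, message $2i$ occupies the interval
$$\Big(\tfrac{i-1}n+\theta_i,\ \tfrac{i-1}n+\theta_i+\alpha\Big]\subset\Big(\tfrac{i-1}n,\tfrac in\Big),$$
and message $2i-1$ occupies the gap preceding it. Message $2n+1$ occupies the final gap. All other messages have probability zero in this state.

The intervals occur in the order of the messages, so they have the form (1), and the policy has rank two. The delays are
$$\tau_1(w,f)=f+1-z(w),\qquad\tau_2(w,f)=f+z(w).$$

Let $y$ choose link 1 with probability $\bar f_i$ after message $2i$, and never after an odd message. Then $Z_1^y=z(W)$. With $x=(1/2,1/2)$, both delays equal $3/2$ and both marginal costs of the fleet equal $2$ in every state. Hence $(x,y)$ is a Bayesian equilibrium. By uniqueness of the flows and Proposition 1, a pure profile is part of an equilibrium if and only if
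$$Z_1^\eta(w,v)=z(w)\qquad\text{for all }w,v.\tag{8}$$

*Step 3: equivalence.* Let $f_i(u)$ be the indicator that user $u+(i-1)/n$ chooses link 1 after message $2i$. In states of the first kind, (8) says that almost every user chooses link 2 after odd messages. In the second kind of state, it says that $\int f_n=1/2$. Given the first requirement, in the state of an equation (7) it says that
$$\int_{-v}^{-v+\alpha}F(u)\,du=\alpha\quad\text{for all }v,\qquad\text{where }F(u)=\sum_{i\in S}f_i(u+\theta_i).$$
Differentiation shows that $F$ is invariant under rotation by $\alpha$, so this holds exactly when $F=1$ a.e.

A pure equilibrium therefore exists if and only if the system of Step 1 has a solution. By Lemma 1, this happens if and only if $\mathcal T$ has a finite tiling. The game is computable from $\mathcal T$, and Kari's theorem concludes the proof. ∎

**Remark 2.** Packing finite computations into a grid is a known route to undecidability of local problems [19]. Linear equations in Boolean functions are used to encode tilings in [20]. What is specific here is that such equations arise as the equilibrium conditions of a two-link routing game whose Bayesian equilibrium flows are unique and explicit.

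### E. Approximation

Fix an equilibrium strategy $y$. Let $\varepsilon_n$ be the infimum of
$$\max_{q,v,e}\big|Z_e^\eta(q,v)-Z_e^y(q)\big|$$
over pure profiles with mean $y$ that are constant on each of at most $n$ intervals. Write $\|t\|$ for the distance from a real $t$ to $\mathbb Z$.

**Theorem 5.** *Let $r\ge1$.*

*(i) There is $C$ such that $\varepsilon_n\le Cn^{-1-1/r}$ for infinitely many $n$.*

*(ii) Suppose that $K=2$, that $y$ violates (4), and that for some $\gamma>0$ we have $\max_q\|j\bar\pi_1(q)\|\ge\gamma j^{-1/r}$ for all integers $j\ge1$. Then there is $c>0$ such that $\varepsilon_n\ge cn^{-1-1/r}$ for all $n$.*

*Proof.* (i) The $h_k(q)$ are integer combinations of $r$ irrational numbers and one number $1/N_0$. Dirichlet's simultaneous approximation theorem gives infinitely many multiples $N$ of $N_0$ with $\|Nh_k(q)\|\le C_1N^{-1/r}$ for all $k,q$.

Each entry of $A(\eta_k^{y,N}-y_k)$ is bounded by 1 in absolute value and integrates to zero over every interval whose length is a multiple of $1/N$. By (2), the error is at most $2KC_1N^{-1-1/r}$. Take $n=K|\mathcal P|N$.

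(ii) Choose a link $e$ with $\kappa=\|(A(y_1-y_2))_e\|^2>0$. For a profile in the definition of $\varepsilon_n$, the function $g=(A(\eta_1-\eta_2))_e$ takes values in $\{-1,0,1\}$. Hence $\sum_{j\ne0}|\hat g(j)|^2\ge\kappa$.

Since $g$ has at most $n$ jumps, Parseval's identity gives, for $t>0$,
$$\sum_j2(1-\cos2\pi jt)|\hat g(j)|^2=\int|g(u+t)-g(u)|^2du\le4nt.$$
Averaging over $t\in[0,1/J]$ yields $\sum_{|j|>J}|\hat g(j)|^2\le2n/J$. For $J=4n/\kappa$, we obtain $\sum_{0<|j|\le J}|\hat g(j)|^2\ge\kappa/2$.

By (2), $Z_e^\eta(q,v)$ equals a constant plus $\int_{-v}^{\bar\pi_1(q)-v}g$. Its Fourier coefficient at $-j\neq0$ has modulus
$$\frac{|\hat g(j)|\,|\sin\pi j\bar\pi_1(q)|}{\pi|j|}\ge\frac{2\,|\hat g(j)|\,\|j\bar\pi_1(q)\|}{\pi|j|}.$$
Summing squares over $q$ and $0<|j|\le J$ gives $|\mathcal Q|\,\varepsilon_n^2\ge2\pi^{-2}\gamma^2\kappa J^{-2-2/r}$. ∎

In Example 1 with $\theta=\sqrt2-1$, both parts apply and the optimal exponent is 2.

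**Remark 3.** The negative results depend on how messages are correlated across users. Let $s_1$ and $s_2$ be the numbers formed by the odd and the even binary digits of $s$. They are independent and uniform. If $s_1$ replaces $s$ in (1), the message probabilities, the exact fractions, and the Bayesian equilibria are unchanged. Yet every equilibrium strategy $y$ can now be played purely, by letting $s_2$ select the plan. A designer who keeps (1) can instead use rational probabilities, by Theorem 1.

## IV. Conclusion

Under the rotation of [1], allowing strategies to depend on users' labels adds no equilibrium flows, but requiring them to be pure can remove every equilibrium. For strictly increasing convex delays, pure equilibria always exist in rank zero. They are characterized by a finite graph in rank one, and their existence is undecidable in rank two. Two questions are left open. We have not classified generic policies with more than $|\mathcal Q|+1$ messages, and we do not know whether rank two remains undecidable for a fixed number of messages.
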